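# Long Tails and Super-Linear Speedups for Schöning's Algorithm with Random Resolvents on Hidden-Solution Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a random set of resolvents to a formula turns its hardness for stochastic local search into a random variable. Wörz and Lorenz conjectured from experiments that this variable is long-tailed, and even lognormal. They asked for a proof, and whether parallel runs achieve super-linear speedups.

We analyze their sampling rule for Schöning's algorithm with a linear restart cutoff. The inputs are random hidden-solution 3-CNF formulas with $n$ variables and $\Theta(Dn)$ clauses, where $D$ lies between a large constant and $\ln^2 n$. First, in explicit ranges, both tails of the hardness are at least as heavy as those of a lognormal distribution with shape $\Theta(\sqrt{n/D})$. When $D$ is at least a large multiple of $\ln n$, this proves the long-tail conjecture in asymptotic form. Second, two processors are faster than one by a factor $\exp(\Omega(n/D))$, which is exponential at constant density. Drawing new resolvents at every restart beats the median hardness by such a factor as well. We do not prove convergence to a lognormal law.

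## 1 Introduction

A stochastic local search (SLS) solver sees a formula only through its clauses, so logically equivalent formulas can differ greatly in difficulty. Hybrid solvers such as GapSAT [9] exploit this by adding implied clauses before the search.

Wörz and Lorenz [14] modeled the technique by the algorithm Alfa. It adds a random set $L$ of narrow resolvents to a formula $F$ and runs an SLS solver on $F\cup L$. The expected number of flips given $L$ is the *hardness* $H(L)$. After extensive experiments they conjectured that $H$ is lognormal (the Strong Conjecture), or at least long-tailed (the Weak Conjecture), and deduced that restarts should be useful. They left two questions. Can either conjecture be proved, for instance for Schöning's random walk algorithm SRWA [11]? Does parallelizing Alfa give super-linear speedups?

The difficulty is one of scale. Comparison with a one-dimensional walk locates $\ln H$ only up to a small multiple of $n$. The fluctuations that govern restarts and speedups are much smaller than this error. We therefore compare a formula directly with the same formula minus one clause. The rough estimate is enough to determine the sign and the order of that one-clause effect.

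### 1.1 Our Contributions

Our main results concern SRWA with a restart after $\tau n$ flips, for any constant $\tau\ge1$. Schöning's choice is $\tau=3$. The set $L$ is sampled from the width-4 resolution closure as in [14]. The formula is a random hidden-solution 3-CNF of density $\Theta(D)$, with $D_0\le D\le\ln^2n$ for a large constant $D_0$. Put $\sigma^2=n/D$, and let $M$ be a median of $H$.

**The Hardness Has Long Tails.** There are constants $c,c'>0$ such that, for $n^{0.3}+ne^{-cD}\le y\le c'\sigma^2$, both events $H\ge e^yM$ and $H\le e^{-y}M$ have probability at least $\frac15\exp(-O(y^2/\sigma^2))$ (Corollary 11). The bound on the right tail extends to $y=cn$. For $y$ linear in $n$ and large $D$, its exponent is sharp up to a constant (Theorem 12). If $D\ge(\ln n)/c$, then
$$\Pr[H>e^{n^{0.3}}h]\,/\,\Pr[H>h]\to1$$
uniformly over all $h$ with $\Pr[H>h]\ge\exp(-n^{1/4})$. This is the Weak Conjecture in asymptotic form.

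**Restarts and Parallel Runs Give Super-Linear Speedups.** For each fixed $q$ and large enough $D_0$, passing from $q$ to $q+1$ processors divides the expected runtime by $\exp(\Omega(n/D))$. Redrawing $L$ at each restart brings the expected number of flips down to $M\exp(-\Omega(n/D))$ (Theorem 13).

**Other Solvers.** For every solver and every formula, a strong dependence of the mean runtime on the sampling rate forces a large two-processor speedup at some rate (Theorem 14). We apply this to SRWA without restarts on uniformly planted formulas (Corollary 15).

All speedups are measured against Alfa with a fixed sample $L$ per processor. We do not claim that Alfa beats SRWA on the unmodified formula.

### 1.2 Related Work and Differentiation

The closest work is the journal version [10] of [14]. It argues that the hardness for SRWA is approximately Johnson SB distributed. That result concerns the approximate shape of the distribution, whereas a speedup requires a lower bound on its spread. We know of no earlier bound of this kind for the resolvent sampling of [14]. That added clauses with many correct literals help local search was observed in [9]. Lemma 9 is a rigorous version in our setting.

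Heavy tails of backtracking search were found experimentally in [8] and proved for abstract tree models in [7]. The relation between restarts and super-linear speedups is studied in [13].

Tracking the distance to a solution goes back at least to [11]. Alekhnovich and Ben-Sasson [1] used it to prove exponential runtime on planted formulas of large constant density. Heuristic large-deviation analyses of the walk appear in [3, 12]. For Glauber dynamics on the complete graph with random couplings, Gaussian fluctuations of the logarithmic crossover time are proved in [5].

We bound fluctuations from below by coupling the random input with a slightly perturbed copy. This general strategy is developed by Chatterjee [6]. The ingredient specific to our problem is the one-clause estimate.

**Remark.** For a fixed formula, $H$ takes finitely many values, so the conjectures must be read asymptotically. Some assumption on the formula is also necessary, since a formula without resolvents has constant hardness.

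## 2 Preliminaries

A clause contains each variable at most once, so tautological resolvents are discarded.

**Definition 1.** $\operatorname{Res}_4^*(F)$ is the smallest clause set that contains $F$ and every resolvent of width at most 4 of two of its members.

**Definition 2** (as in [14]). A positive random variable $X$ with unbounded support is *long-tailed* if $\Pr[X>h+u]/\Pr[X>h]\to1$ as $h\to\infty$, for every $u>0$.

We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables with values in $[0,3]$ and $\mathrm EX\le\mu$, then
$$\Pr[|X-\mathrm EX|\ge a]\le2\exp\!\big(-a^2/(6\mu+2a)\big).\tag{1}$$

Constants may depend on the parameters $\pi_1,\pi_2,\pi_3,\rho,\tau$ introduced below. We always assume $D_0\le D\le\ln^2n$, where $D_0$ is chosen after all other constants, and we take $n$ large. "W.h.p." refers to the choice of $F$ as $n\to\infty$. Outside the appendix, all other probabilities are taken with $F$ fixed.

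## 3 The Algorithm Alfa on Hidden-Solution Formulas

Fix $\pi_1,\pi_2,\pi_3>0$, $\rho>0$ and $\tau\ge1$. The experiments in [14] use $\rho=1/10$. The following is the binomial version of the hidden-solution model [2] used there. By symmetry, the hidden solution is the all-ones assignment.

**Definition 3.** The random formula $F$ contains each 3-clause with exactly $j\ge1$ positive literals independently with probability $\pi_jD/n^2$.

Put $R=\operatorname{Res}_4^*(F)\setminus F$, $p=\rho|F|/|R|$ and $t=\lceil\tau n\rceil$.

> **Algorithm 1: Alfa with SRWA.**
> 1. Put each clause of $R$ into $L$ independently with probability $p$.
> 2. Repeat the following *try* until a solution is found. Choose a uniform assignment. Then, up to $t$ times, choose a uniform violated clause of $F\cup L$ and flip a uniform variable in it.

Let $H(L)$ be the expected number of flips given $L$, and let $Z(L)$ be the success probability of one try.

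We identify an assignment with its set $W$ of zeros and call $|W|$ its *distance*. We write $x=|W|/n$. A clause is violated exactly when its positive variables lie in $W$ and its negative variables do not. Every clause has a positive literal and width at most 4. Hence each flip goes *down*, that is, reduces the distance, with probability at least $1/4$.

Let $Z_d(L)$ be the probability that a try reaches distance at most $d$.

**Lemma 4.** Suppose that $F\neq\emptyset$ and that all its solutions have distance at most $d$, where $1\le d\le n$. Then, for every $L\subseteq R$,
$$\frac1{8Z}\le H\le\frac tZ\qquad\text{and}\qquad Z\le Z_d\le(4en/d)^dZ.$$

*Proof.* The expected length of a try is $HZ$. It lies between $1/8$ and $t$, since a fixed 3-clause is initially violated with probability $1/8$. Clearly $Z\le Z_d$.

Let $Z'$ be the probability of reaching distance at most $d$ within $t-d$ flips. Then $Z\ge4^{-d}Z'$. Freeze the walk once its distance is at most $d$. After $d$ steps it is within Hamming distance $d$ of its start, so each assignment then has probability at most $2^{-n}(en/d)^d$. The Markov property gives $Z_d\le(en/d)^dZ'$. ∎

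Let $V_{k,j}(W)$ count the violated clauses of $F\cup L$ that have width $k$ and $j$ positive literals, and let $V=\sum_{k,j}V_{k,j}$. With constants $\lambda_1,\dots,\lambda_4>0$ computed in the appendix, define for $j\ge1$
$$f_{3,j}(x)=\frac{\pi_j\,x^j(1-x)^{3-j}}{j!\,(3-j)!},\qquad f_{4,j}(x)=\lambda_j\,x^j(1-x)^{4-j}.$$
Put $f_{k,j}=0$ for $k\le2$.

**Definition 5.** The set $L$ is *$(\varepsilon,d)$-regular* if all $W$ with $|W|\ge d$ satisfy
$$\sum_{k,j}\big|V_{k,j}(W)-Dn\,f_{k,j}(x)\big|\le\varepsilon D|W|.\tag{2}$$

**Lemma 6.** For every $\varepsilon>0$ there is $a_1>0$ such that the following holds w.h.p. for each sufficiently small constant $a_0>0$. Here $d_*=\max(n^{1/4},ne^{-a_0D})$.

(a) We have $p=\Theta(1/D)$, and all solutions have distance below $d_*$. For $|W|\ge d_*$, inequality (2) holds with $\mathrm EV_{k,j}$ in place of $V_{k,j}$.

(b) For every $d\ge d_*$, the set $L$ is $(\varepsilon,d)$-regular with probability at least $1-e^{-a_1Dd}$.

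*Proof.* See the appendix. ∎

Let $K\subseteq R$ be the set of resolvents with four positive literals. Define
$$f=\sum_{k,j}f_{k,j},\qquad b=\frac1f\sum_{k,j}\frac jk\,f_{k,j},\qquad\kappa=\frac{f_{4,4}}f .$$
The polynomial $f(x)/x$ is positive on $[0,1]$, so $f(x)\ge2\gamma x$ for some $\gamma>0$. The functions $b$ and $\kappa$ extend continuously to $[0,1]$, with $b\ge1/4$, $b(0)<1/3$ and $\kappa(x)=O(x^3)$. Fix $\delta\in(0,1/200]$ such that $b\le0.35$ on $[0,2\delta]$.

Suppose that (2) holds with $\varepsilon\le\gamma$, and put $\varepsilon'=2\varepsilon/\gamma$. Then
$$V(W)\ge\gamma D|W|,\qquad\big|\Pr[\text{down}\mid W]-b(x)\big|\le\varepsilon',\qquad\Big|\frac{V_{4,4}(W)}{V(W)}-\kappa(x)\Big|\le\varepsilon'.\tag{3}$$
Taking $W$ to be the set of all variables shows that $|L\cap K|=(\lambda_4\pm\varepsilon)Dn$ for regular $L$. By Lemma 6(a), the same estimate holds for $p|K|$.

## 4 The Hardness Has Long Tails

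### 4.1 One-Dimensional Walks

Fix $1\le d\le\delta n$. A *walk* starts from the distribution $\mathrm{Bin}(n,1/2)$ and makes steps $\pm1$. It *succeeds*, and stops, if it is at most $d$ at some time up to $t$. For $\beta\colon[0,1]\to[1/5,1]$, let $z[\beta]$ be the success probability of the Markov walk that steps down from $i$ with probability $\beta(\min(i/n,1))$.

**Lemma 7.**

(a) Suppose a walk steps down from $i$ with probability at least $\beta(i/n)$, whatever its past. Then it succeeds with probability at least $z[\beta]$. The same holds with "at most" in both places.

(b) For a constant $\xi\ge0$, we have $z[\min(1,\beta+\xi)]\le e^{5\xi t}z[\beta]$.

(c) Let $g\ge0$ be a fixed Lipschitz function supported on $[\delta,2\delta]$. If $\beta\le1/2$ on this interval and $\beta-g\ge1/5$, then
$$z[\beta-g]\le\Big(O(1)\,e^{-2n\int g}+(11/12)^n\Big)z[\beta].$$

*Proof.* (a) Start both walks at the same point and couple their steps monotonically whenever they meet. They have equal parity, so they cannot cross without meeting.

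(b) The probability of a down step grows by a factor of at most $1+5\xi$, and that of an up step does not grow.

(c) Consider a successful path that starts above $2\delta n$. Replacing $\beta$ by $\beta-g$ multiplies its probability by at most
$$\exp\Big(2\sum_{\text{up}}g-2\sum_{\text{down}}g\Big),$$
where $g$ is evaluated at the start of each step. A step changes $n\int_0^xg$ by $\pm g(x)+O(1/n)$. The exponent therefore telescopes to $-2n\int g+O(1)$.

A start at or below $2\delta n\le n/100$ has probability at most $0.55^n$. Walking straight down shows that $z[\beta]\ge\big(\frac{1+1/5}2\big)^n=0.6^n$. ∎

The next lemma shows that successful runs do not linger near the solution.

**Lemma 8.** Consider a Markov chain whose states have a distance that changes by $\pm1$ in each step. Define success as above. Suppose that the down probability is at least $1/5$ at all distances above $d$, and at most $2/5$ at distances in $(d,2\delta n]$. Let $N_i$ count the steps made from distance at most $i$. Then, for all $i\ge d$ and $u\ge0$,
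$$\Pr[N_i>ui\mid\text{success}]\le O(1)\,e^{-\Omega(u)}.$$

*Proof.* Condition on the history up to the first time the distance is at most $i$, and count time from there. Either too little time remains to succeed, or the conditional success probability is at least $5^{-i}$.

Let $e_s$ be the expectation of $0.8^{\text{distance}}$ at time $s$, on the event that the chain has not stopped earlier. Since $0.4\cdot1.25+0.6\cdot0.8=0.98$, we have $e_{s+1}\le0.98\,e_s+0.8^{2\delta n-1}$. Thus $e_s\le0.98^s+63\cdot0.8^{2\delta n}$.

If $N_i>m$ for an integer $m$, then the distance is at most $i$ at some time $s\in[m,t]$. Using Markov's inequality and $t=O(n)$, we obtain
$$\Pr[N_i>m\mid\text{success}]\le5^i\,1.25^i\sum_{s=m}^te_s\le O(1)\,7^ie^{-am}$$
for a constant $a>0$. Take $m=\lfloor ui\rfloor$. If $7e^{-au}\le1$, the bound is $O(e^{-au})$. Otherwise $u$ is bounded and the claim is trivial. ∎

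### 4.2 The Effect of a Single Resolvent

**Lemma 9.** There are constants $\varepsilon,a_0,a_2>0$ with the following property. Let $ne^{-a_0D}\le d\le\delta n$, let $L$ be $(\varepsilon,d)$-regular, and let $C$ be uniform in $L\cap K$. Then
$$\mathrm E_C\,Z_d(L\setminus\{C\})\le(1-a_2/D)\,Z_d(L).$$

*Proof.* Stop a try on $F\cup L$ when it reaches distance at most $d$, and let $Q$ be its law conditioned on doing so. For the $s$-th flip define:

- $V_s$, the number of violated clauses;
- $k_s$, the fraction of them that lie in $K$;
- $I_s$, the indicator that the chosen clause lies in $K$ and has not been chosen before in this try.

Let $\kappa_0>0$ be the minimum of $\kappa$ on $[\delta,2\delta]$. Let $g$ be the tent function of height $\kappa_0/4$ on this interval. Put $A=\int g$ and $\theta=A/(2\tau)$. Both are at most $1/1600$. We choose $\varepsilon\le\lambda_4/2$ small in terms of these constants, and then choose $a_0$.

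*Step 1: Successful tries use more clauses of $K$ than their share.* We claim that
$$\mathrm E_Q\sum_s(I_s-k_s)\ge An.\tag{4}$$

In the unconditioned try, let $\hat k_s$ be the probability of $I_s=1$ given the past, and let $b_s$ be the down probability. We have
$$0\le k_s-\hat k_s=O(\varepsilon).\tag{5}$$
Indeed, if $x\ge\varepsilon$, the difference is at most $t/V_s=O(1/(\varepsilon D))$, and we may assume $D\ge\varepsilon^{-2}$. If $x<\varepsilon$, then already $k_s=O(\varepsilon)$ by (3).

Define a tilted try. In each step, multiply the probability of every outcome with $I_s=1$ by $1-\theta$, and renormalize. Let $\tilde Z$ be its probability of reaching distance at most $d$. Its likelihood ratio with respect to the original try is
$$\prod_s\frac{(1-\theta)^{I_s}}{1-\theta\hat k_s}\ge\exp\Big(-\theta\sum_s(I_s-\hat k_s)-\theta^2t\Big).$$
By Jensen's inequality,
$$\tilde Z/Z_d\ge\exp\Big(-\theta\,\mathrm E_Q\sum_s(I_s-\hat k_s)-\theta^2t\Big).\tag{6}$$

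A clause of $K$ always causes a down step. The tilted down probability is therefore
$$\frac{b_s-\theta\hat k_s}{1-\theta\hat k_s}\le b_s-\theta\hat k_s(1-b_s)\le b(x)+\varepsilon'-\theta g(x).$$
The last inequality uses $\hat k_s\ge\kappa_0/2$ and $b_s\le1/2$ on the support of $g$.

Put $\beta=b-\varepsilon'$. Lemma 7(a) gives $Z_d\ge z[\beta]$. The three parts of Lemma 7 together give
$$\tilde Z\le e^{10\varepsilon't}\,z[\beta-\theta g]\le O(1)\,e^{10\varepsilon't-2\theta An}\,Z_d.$$
Combining this with (5) and (6), the left side of (4) is at least
$$2An-\theta t-O(\varepsilon n)=\big(\tfrac32A-O(\varepsilon)\big)n.$$
This proves (4) for small $\varepsilon$.

*Step 2: Renormalization costs little.* Let $G=\prod_sV_s/(V_s-1)$. We claim that $\mathrm E_QG\le1+\varepsilon$.

Put $J=\lceil\log_2(n/d)\rceil\le3a_0D$ and $Y_j=N_{2^jd}/(2^jd)$. Group the steps by dyadic distance. By (3),
$$\ln G\le\sum_s\frac2{V_s}\le\frac4{\gamma D}\sum_{j=1}^JY_j\le\frac{12a_0}\gamma\cdot\frac1J\sum_{j=1}^JY_j.$$
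By convexity, $\mathrm E_QG\le\max_j\mathrm E_Q\exp(12a_0Y_j/\gamma)$. The $Y_j$ have uniformly exponential tails by Lemma 8. So the claim holds for small $a_0$.

*Step 3: Deleting a clause.* For $C\in L\cap K$, let $G_C$ be the product of $V_s/(V_s-1)$ over the steps at which $C$ is violated. The runs on $L\setminus\{C\}$ that reach distance $d$ are exactly those runs on $L$ that reach it without choosing $C$. Deleting $C$ multiplies the probability of such a run by $G_C$. Hence
$$\frac{Z_d(L\setminus\{C\})}{Z_d(L)}-1=\mathrm E_Q\big[G_C\mathbf 1_{C\text{ unused}}-1\big]\le\mathrm E_Q\big[G_C-1-\mathbf 1_{C\text{ used}}\big].$$
Telescoping the product gives $G_C-1\le G\sum_{s:\,C\text{ violated}}1/V_s$. Summing over $C$ and using Steps 1 and 2,
$$\sum_{C\in L\cap K}\Big(\frac{Z_d(L\setminus\{C\})}{Z_d(L)}-1\Big)\le\mathrm E_Q\Big[G\sum_sk_s-\sum_sI_s\Big]\le\varepsilon t-An\le-\frac{An}2 .$$
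Since $|L\cap K|\le2\lambda_4Dn$, the lemma holds with $a_2=A/(4\lambda_4)$. ∎

### 4.3 The Tails

Write $S(h)=\Pr[H>h]$ and recall that $\sigma^2=n/D$.

**Theorem 10.** There are constants $c,C,D_0>0$ such that, for $D_0\le D\le\ln^2n$, the following holds w.h.p. for Algorithm 1 on the formula of Definition 3. Let $y_0=n^{0.3}+ne^{-cD}$. For all $y\in[y_0,cn]$, $h>0$ and $r>1$,
$$S(h)\le S(e^yh)^{1-1/r}\,e^{Cry^2/\sigma^2}+e^{-y},\tag{7}$$
$$\Pr[H\le e^{-y}h]\ge\Pr[H\le h]^2\,e^{-Cy^2/\sigma^2}-e^{-y}.\tag{8}$$

*Proof.* Take $\varepsilon$ and $a_2$ from Lemma 9. Apply Lemma 6 with $\varepsilon/3$ to obtain $a_1$. Choose $a_0\le a_1/8$ small enough for both lemmas, and then choose $c\le a_0/2$ small. Put
$$d=\Big\lfloor\frac y{2a_0D}\Big\rfloor,\qquad\eta=\frac{8y}{a_2\lambda_4n}.$$
Then $\eta\le1/2$ and $d_*\le y/(4a_0D)\le d\le\delta n$. Obtain $L^-$ from $L$ by deleting each clause of $L\cap K$ independently with probability $\eta$.

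*The deletion makes the formula harder.* We show that
$$\Pr\big[H(L^-)\ge e^yH(L)\big]\ge1-e^{-y}.\tag{9}$$
Except with probability $e^{-a_1Dd}\le e^{-2y}$, the set $L$ is $(\varepsilon/3,d)$-regular. Fix such an $L$.

Let $x_1=(\varepsilon/(3\lambda_4))^{1/3}$ and $\eta_0=2\varepsilon x_1/3$. Deleting up to $\eta_0Dn$ clauses of $K$ leaves an $(\varepsilon,d)$-regular set. Indeed, for $x\ge x_1$ the count $V_{4,4}(W)$ drops by at most $2\varepsilon D|W|/3$. For $x<x_1$ the whole count is at most that large.

By (1), more than $\eta_0Dn$ clauses are deleted with probability at most $e^{-\Omega(Dn)}\le e^{-2y}$. Given their number, the deleted clauses can be chosen uniformly one at a time. Applying Lemma 9 at each deletion gives
$$\mathrm E\big[Z_d(L^-)\,;\ |L\setminus L^-|\le\eta_0Dn\big]\le(1-\eta a_2/D)^{|L\cap K|}Z_d(L)\le e^{-4y}Z_d(L).$$
By Markov's inequality, $Z_d(L^-)\le e^{-2y}Z_d(L)$ outside an event of total probability at most $3e^{-2y}\le e^{-y}$. Moreover,
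$$\ln(8t)+d\ln(4en/d)\le2a_0Dd\le y.$$
So Lemma 4 yields (9).

*The deletion changes the distribution only moderately.* Let $P$ and $P^-$ be the laws of $L$ and $L^-$. They differ only in that a clause of $K$ has probability $p^-=(1-\eta)p$ under $P^-$. We may assume $p\le1/2$.

For one clause with indicator $\chi$, the logarithm of the likelihood ratio has the form $\text{const}-\nu\chi$ with $0\le\nu\le3\eta$. Its mean under $P$ is nonpositive, and $\mathrm E_Pe^{-r\nu(\chi-p)}\le\exp(pr^2\nu^2/2)$. Therefore
$$\mathrm E_P(dP^-/dP)^r\le\exp\big(5r^2\eta^2p|K|\big).$$
In the other direction,
$$\mathrm E_{P^-}(dP/dP^-)^2=\Big(1+\frac{(p-p^-)^2}{p^-(1-p^-)}\Big)^{|K|}\le\exp\big(4\eta^2p|K|\big).$$
Choose $C$ such that $5\eta^2p|K|\le Cy^2/\sigma^2$. By the Hölder and Cauchy–Schwarz inequalities, every event $\mathcal E$ satisfies
$$P^-(\mathcal E)\le P(\mathcal E)^{1-1/r}e^{Cry^2/\sigma^2},\qquad P(\mathcal E)^2\le P^-(\mathcal E)\,e^{Cy^2/\sigma^2}.$$
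Finally, (9) gives $S(h)\le P^-(H>e^yh)+e^{-y}$ and $P(H\le e^{-y}h)\ge P^-(H\le h)-e^{-y}$. This proves (7) and (8). ∎

**Corollary 11.** In the setting of Theorem 10, let $M$ be a median of $H$.

(a) For $y_0\le y\le cn$, we have $\Pr[H\ge e^yM]\ge\frac15e^{-4Cy^2/\sigma^2}$.

(b) For $y_0\le y\le\sigma^2/(2C)$, we have $\Pr[H\le e^{-y}M]\ge\frac15e^{-Cy^2/\sigma^2}$.

(c) Let $D\ge(\ln n)/c$. Then $S(e^{n^{0.3}}h)/S(h)\to1$, uniformly over all $h$ with $S(h)\ge\exp(-n^{1/4})$. In particular, $S(h+u)/S(h)\to1$ on this range for every fixed $u>0$.

*Proof.* For (a), use (7) with $r=2$ and let $h$ increase to $M$. For (b), use (8) with $h=M$.

For (c), use (7) with $y=2n^{0.3}$ and $r=n^{0.3}$. Then $ry^2/\sigma^2\to0$ and $e^{-y}=o(S(h))$. Hence
$$S(e^yh)\ge(1-o(1))\,S(h)^{r/(r-1)}=(1-o(1))\,S(h).$$
The additive form follows because $H\ge1/8$. ∎

Far out in the tail, the exponent $y^2/\sigma^2$ has the correct order.

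**Theorem 12.** In the setting of Theorem 10 there is $c'>0$ with the following property. For each small constant $u>0$ and $D_0(u)\le D\le\ln^2n$, w.h.p.
$$\Pr\big[|\ln(H/M)|\ge y\big]\le e^{-c'y^2/\sigma^2}\qquad\text{for }y=un.$$

*Proof.* Let $\varepsilon$ be small. The constants in this proof do not depend on $\varepsilon$. Use Lemma 6(a), inequality (1) with $a=\varepsilon Dn\sqrt x$, and a union bound over the $2^n$ assignments. Outside an event of probability $e^{-\Omega(\varepsilon^2Dn)}$, the left side of (2) is $O(\varepsilon Dn\sqrt x)$ for all $W$ with $x\ge\varepsilon^2$.

Put $d=\lceil C_1\varepsilon^2n\rceil$ with $C_1$ large. Above distance $d$, the down probability is then within $\xi(x)=C_2\varepsilon/\sqrt x\le0.05$ of $b(x)$. So $z[\beta^-]\le Z_d\le z[\beta^+]$, where $\beta^-=b-\xi$ and $\beta^+=\min(1,b+\xi)$.

Let $\mathrm E^+$ refer to the $\beta^+$-walk conditioned on success. Lemma 8 gives $\mathrm E^+N_i=O(i)$. By Jensen's inequality and dyadic grouping,
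$$\ln\frac{z[\beta^+]}{z[\beta^-]}\le10\,\mathrm E^+\sum_s\xi(x_s)\le O(\varepsilon)\sum_{j\ge1:\ 2^jd\le2n}\sqrt{n\,2^jd}=O(\varepsilon n).$$
Also $d\ln(4en/d)=O(\varepsilon n)$. By Lemma 4, outside the exceptional event $\ln H$ lies in a fixed interval of length $O(\varepsilon n)$. This interval contains $\ln M$. Take $\varepsilon$ to be a small multiple of $u$. ∎

## 5 Restarts and Parallel Runs Give Super-Linear Speedups

Run $q$ independent copies of Alfa, each with its own set $L$ and each making one flip per time unit. Let $T_q$ be the expected time until the first copy finishes. A speedup is super-linear if $T_1/T_q>q$.

**Theorem 13.** Fix $q\ge1$ and let $D_0(q)\le D\le\ln^2n$. The following holds w.h.p. for Algorithm 1 on the formula of Definition 3.

(a) $T_{q+1}\le T_q\exp(-\Omega(n/D))$, where the implied constant depends on $q$.

(b) If $L$ is redrawn before every try, the expected number of flips is at most $M\exp(-\Omega(n/D))$.

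Since $M\le2T_1$, part (b) also shows that restarts are useful in the sense of [14].

*Proof.* (a) Let $h_q=\int_0^\infty S(h)^q\,dh$. This is the expected minimum of $q$ independent copies of $H$. Apply (7) with $r=q+1$ and $y=\sigma^2/(2C(q+1)^2)$, which lies in $[y_0,cn]$. Distinguishing whether $S(h)\le2e^{-y}$, we get
$$S(h)^{q+1}\le2e^{-y}S(h)^q+2^{q+1}e^{y/2}S(e^yh)^q .$$
Integration over $h$ yields $h_{q+1}\le2^{q+2}e^{-y/2}h_q$.

It remains to pass from hardness to runtime. Following only the copy of least hardness shows that $T_{q+1}\le h_{q+1}$. Conversely, given $L_1,\dots,L_q$, a round of $q$ tries succeeds with probability at most $q\max_iZ(L_i)$, and each failed round takes time $t$. With Lemma 4 this gives $T_q\ge h_q/q-t$. Since $h_{q+1}\ge1/8$, the inequality above shows that $h_q$ is superpolynomial. Hence $T_q\ge h_q/(2q)$, and (a) follows.

(b) The expected number of flips is at most $t/\mathrm EZ\le8t/\mathrm E[1/H]$. Corollary 11(b) with $y=\sigma^2/(2C)$ gives $\mathrm E[1/H]\ge e^{y/2}/(5M)$. ∎

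The next theorem assumes nothing about the solver or the formula, so it covers probSAT and YalSAT. In exchange, it locates the speedup only somewhere in an interval of sampling rates. We write $T_q(p)$ to show the dependence on $p$.

**Theorem 14.** Consider Alfa with any formula, any finite pool $R$ of implied clauses, and any solver with finite, positive expected runtime. Let $0<p_0<p_1\le1/2$ and $\ell=2|R|(p_1-p_0)^2/p_0$. Suppose that $T_1(p_0)$ and $T_1(p_1)$ differ by a factor of at least $e^\Lambda$, where $0<\Lambda\le\ell$. Then some $p\in[p_0,p_1]$ satisfies
$$T_2(p)\le T_1(p)\exp\big(-\Lambda^2/(6\ell)\big).$$

*Proof.* Let $X$ be the runtime. By Cauchy–Schwarz, any two rates $p,p'$ satisfy
$$\Pr\nolimits_p[X>h]^2\le\Pr\nolimits_{p'}[X>h]\,\Big(1+\frac{(p-p')^2}{p'(1-p')}\Big)^{|R|}.$$
Divide $[p_0,p_1]$ into $J=\lceil2\ell/\Lambda\rceil\le3\ell/\Lambda$ equal parts. For adjacent division points $p,p'$, integration over $h$ gives $T_2(p)\le T_1(p')\,e^{\ell/J^2}$. Some adjacent pair, suitably ordered, has $T_1(p')\le e^{-\Lambda/J}T_1(p)$. Finally, $\Lambda/J-\ell/J^2\ge\Lambda/(2J)\ge\Lambda^2/(6\ell)$. ∎

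**Corollary 15.** Let $\pi_1=\pi_2=\pi_3$, fix $0<\rho_0<\rho_1$, and let $D_0\le D\le\ln^2n$ with $D_0$ large. For Alfa with SRWA *without restarts*, w.h.p. there is $\rho\in[\rho_0,\rho_1]$ with $T_2\le T_1\exp(-\Omega(n/D))$.

*Proof.* By the formulas in the appendix, $b$ is a weighted mean of the down probabilities
$$b_3=\frac12-\frac{1-3x+x^2}{2(3-3x+x^2)},\qquad b_4=\frac12-\frac{1-3x+x^2}{2(2-x)}$$
of the 3-clauses and the 4-clauses. The weight of $b_4$ increases strictly with $\rho$. Let $x^*=(3-\sqrt5)/2$. Below $x^*$ we have $b_4<b_3<1/2$, and above $x^*$ both exceed $1/2$. Hence
$$I(\rho)=\int_0^{x^*}\ln\frac{1-b(x)}{b(x)}\,dx$$
is strictly increasing in $\rho$.

Let $L$ be $(\varepsilon,d)$-regular with $d=\lceil\varepsilon n\rceil$. The coupling of Lemma 7(a) places the distance between two birth–death chains. Their down probabilities $\beta_i$ are within $\varepsilon'$ of $b(i/n)$, with $\beta_n=1$. Such a chain passes from $i$ to $i-1$ in expected time
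$$\sum_{j=i}^n\frac1{\beta_j}\prod_{l=i}^{j-1}\frac{1-\beta_l}{\beta_l}.$$
So, from any start above $d$, the expected time to reach distance $d$ is $\exp(n(I(\rho)+o_\varepsilon(1)))$, where $o_\varepsilon(1)\to0$ as $\varepsilon\to0$. From there a solution is found within $d$ flips with probability at least $4^{-d}$. Thus $\ln H=n(I(\rho)+o_\varepsilon(1))$.

Irregular sets have probability at most $e^{-a_1D\varepsilon n}$ and hardness at most $n4^n$. For large $D$ they contribute $o(1)$ to $T_1$. For small $\varepsilon$, Theorem 14 now applies with $\Lambda=n(I(\rho_1)-I(\rho_0))/2$ and $\ell=\Theta(Dn)$. ∎

## 6 Conclusion

For Schöning's algorithm with a linear cutoff on hidden-solution formulas, Alfa admits exponential parallel speedups at large constant density. Its hardness is asymptotically long-tailed for densities between a large multiple of $\ln n$ and $\ln^2n$. Both facts come from the same multiplicative effect of single resolvents, the mechanism suggested in [14].

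The Strong Conjecture is not settled here. Our argument bounds the fluctuations of $\ln H$ from below. A Gaussian limit would also require showing that no individual resolvent is exceptionally helpful. At constant density, our tail bounds begin only at deviations of order $ne^{-cD}$ in $\ln H$. We also have no unconditional result for probSAT or YalSAT, or for densities near the satisfiability threshold.

## A Proof of Lemma 6

Let $\zeta>0$ be small in terms of $\varepsilon$. The constants in $O(\cdot)$ do not depend on $\zeta$.

**The closure.** We use the boundary argument familiar from resolution width bounds [4]. For $s\le8$, the expected number of sets of $s$ clauses of $F$ that cover exactly $v$ variables is $O(n^{v-2s}D^s)$. So w.h.p. every such set has $v\ge2s$. Call a set *tight* if $s\le4$ and $v=2s$. W.h.p. there are at most $\ln^9n$ tight sets.

Every clause of $\operatorname{Res}_4^*(F)$ has a derivation from at most four distinct clauses of $F$. To see this by induction, combine such derivations of its two parents. They use $s\le8$ clauses on $v\ge2s$ variables. At least $2v-3s\ge s$ of these variables occur in only one of the clauses. Such a variable is never a pivot, so it survives in the derived clause. Hence $s\le2v-3s\le4$.

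If the set is not tight, this forces $s\le2$. A clause of $R$ is then the resolvent of two clauses of $F$ that share only the pivot. Two clauses that share more than one variable form a tight set. So does the union of two different pairs with the same resolvent. Thus, up to $O(\ln^9n)$ exceptions, the clauses of $R$ have width 4 and correspond bijectively to pairs $(z\vee C',\ \bar z\vee C'')$ of clauses of $F$.

**Counts in $F$.** Let $w=|W|\ge d_*$. For a variable $z$ and $i\in\{0,1,2\}$, let $X_z^i$ count the clauses $z\vee C'$ of $F$ in which $C'$ is violated by $W$ and has $i$ positive literals. For $i\in\{1,2\}$, define $Y_z^i$ in the same way with $\bar z$. Their means are $Du_i+O(D/n)$ and $Dv_i+O(D/n)$, where
$$u_i=\frac{\pi_{i+1}\,x^i(1-x)^{2-i}}{i!\,(2-i)!},\qquad v_i=\frac{\pi_i\,x^i(1-x)^{2-i}}{i!\,(2-i)!}.$$
Write $V^F_{3,j}$ for the counts of violated clauses in $F$ alone. W.h.p., for all such $W$ and all variable sets $U$ with $|U|\le w$,
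$$\big|V^F_{3,j}(W)-Dnf_{3,j}(x)\big|\le\zeta Dw,\qquad\Big|\sum_zY_z^i-Dnv_i\Big|\le\zeta Dw,\qquad\Big|\sum_{z\in U}(X_z^i-Du_i)\Big|\le\zeta^2Dw.\tag{10}$$
Indeed, each count has mean $O(Dw)$ and involves each clause at most three times. By (1), each inequality fails with probability at most $2e^{-c_\zeta Dw}$ for some $c_\zeta>0$. There are at most $(en/w)^{2w}\le e^{2w(1+a_0D)}$ pairs $(W,U)$. The union bound works for small $a_0$ and large $D$.

Since $\sum_jf_{3,j}(x)=\Omega(x)$, no such $W$ is a solution.

Similarly, (1) and a union bound show that w.h.p. every set of $m\ge1$ variables has total degree $O(m(D+\ln(en/m)))$ in $F$. So the $m$-th largest degree is $O(D+\ln(en/m))$. Consequently, every set $B$ of at most $2\zeta w$ variables satisfies
$$\sum_{z\in B}(D+\deg z)^2=O(\zeta D^2w).\tag{11}$$

**Counts in $R$.** By the last inequality in (10), at most $2\zeta w$ variables have $|X_z^i-Du_i|>\zeta D$. Bound their contribution by (11), and use $\sum_zY_z^{i'}=O(Dw)$ for the others. This gives
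$$\sum_zX_z^iY_z^{i'}=D^2n\,u_iv_{i'}+O(\zeta D^2w).$$
For $j=1,\dots,4$, define $\mu_j>0$ by $\sum_{i+i'=j}u_iv_{i'}=\mu_jx^j(1-x)^{4-j}$. The number of violated 4-clauses of $R$ with $j$ positive literals is then
$$D^2n\,\mu_jx^j(1-x)^{4-j}+O(\zeta D^2w).\tag{12}$$
The $O(\ln^9n)$ exceptions are negligible because $w\ge n^{1/4}$.

**Counts in $L$.** A uniform $W$ violates each 4-clause with probability $1/16$. Averaging (12) over $W$ therefore gives $|R|=(\sum_j\mu_j+O(\zeta))D^2n$. Also $|F|=(1+o(1))\,Dn\,(3\pi_1+3\pi_2+\pi_3)/6$ w.h.p. Hence
$$pD=\bar p+O(\zeta),\qquad\bar p=\frac{\rho\,(3\pi_1+3\pi_2+\pi_3)}{6\sum_j\mu_j}.$$
Put $\lambda_j=\bar p\,\mu_j$. Then all means satisfy $\mathrm EV_{k,j}(W)=Dnf_{k,j}(x)+O(\zeta Dw)$, which proves (a).

Now fix $F$. By (1), each count deviates from its mean by more than $\zeta Dw$ with probability at most $2e^{-c'_\zeta Dw}$. There are at most $e^{w(1+a_0D)}$ sets of size $w$. Summing over $w\ge d$ proves (b) with $a_1=c'_\zeta/2$, provided $a_0$ is small and $D$ is large. ∎
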